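# Stochastic Multi-Armed Bandits with Drifting Control Variates

Claude

*Autonomous unpublished manuscript*

## Abstract

A control variate with known mean and correlation $\rho$ with the reward reduces the logarithmic regret of a stochastic bandit by the factor $1-\rho^2$. We ask how much of this gain remains if the mean of the control variate drifts, and only its average over the horizon is known. For normally distributed arms with known covariances, the optimal factor becomes exactly
$$\tfrac12\Big[(1-\rho^2)+\sqrt{1-\rho^2}\Big].$$
It does not depend on the amount of drift once this exceeds a threshold proportional to the gaps. We also show that the minimax regret is of order $\sigma(1-\rho^2)^{1/4}\sqrt{KT}$, with no logarithmic factor and without knowledge of the covariances. When the regression coefficients are known, both upper bounds extend to control variates that are arbitrary bounded sequences.

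## 1 Introduction

In a Multi-Armed Bandit (MAB) problem, the cost of exploration grows with the noise in the rewards. Verma and Hanawal (2021) observed that part of this noise often comes from an observable exogenous quantity whose mean is known. Such a quantity is a Control Variate (CV). Their algorithm UCB-CV subtracts its effect from the reward, and their regret bound carries the variance reduction factor $1-\rho^2$.

Their motivating examples are job sizes in a service platform and fading in a wireless channel. In both, historical data give a long-run average. A platform may know the mean job size over a day without knowing how it varies during the day. This suggests a question: *what is a CV worth if its mean is known only on average over time?*

For estimation, nothing is lost, because the corrected samples have the same distribution as before. But the learner is paid the uncorrected reward. It must explore early, and an arm may be unusually expensive at that time. We determine the resulting cost. Below, $K$ is the number of arms, $T$ the horizon, $\sigma_i^2$ the reward variance of arm $i$, and $\Delta_i$ its gap.

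- In Section 4.1, we show that a sub-optimal arm must cost $\sigma_i^2\big[(1-\rho_i^2)+\sqrt{1-\rho_i^2}\big]\log T/\Delta_i$ asymptotically. Policies that use only corrected samples pay order $\log T/\Delta_i^2$.
- In Section 4.2, we develop an algorithm, Test-CV, that attains the first bound with the exact constant.
- In Section 4.3, we develop an algorithm, Freeze-CV, that attains the minimax rate. It runs an adversarial bandit algorithm and keeps that algorithm's current arm from a random time onward.
- In Section 5, we extend the upper bounds to arbitrary bounded CV sequences.

### 1.1 Related Work

**Bandits with control variates:** The model of Verma and Hanawal (2021) has been extended to parameterized bandits (Verma et al., 2023) and to intermittently observed CVs (Verma et al., 2026). These works do not allow an unknown drift in the mean of the CV.

**Exogenous variation:** The closest model is that of Qin and Russo (2022), where observed non-stationary contexts have a known population average. Their analysis is Bayesian, and their main bounds charge each pull its population gap. For the rewards actually collected, they give a $\sqrt T$ bound. Other works let all arms shift together, so that the gaps stay fixed (Wei and Luo, 2018; Zierahn et al., 2026). Here the gaps vary and may change sign. We measure drift by the variation budget of Besbes et al. (2014), but compete with the best fixed arm.

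**Adversarial bandits:** Adversarial algorithms (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021) give order $\sigma\sqrt{KT}$ in our model, with no gain from the CV. Treating the drift as corruption does not give logarithmic regret, since its total size can be linear in $T$. We take two ideas from Auer and Chiang (2016): paying for rare failures with negative regret, and hiding a change in a phase with little exploration. To our knowledge, neither the constant nor the minimax rate above has appeared before.

## 2 Control Variates under Drift

Let $(X,W)$ be bivariate normal with $\mathrm{Var}(X)=\sigma^2$ and correlation $\rho$. Put $\beta=\mathrm{Cov}(X,W)/\mathrm{Var}(W)$. For a reference value $\omega$, write
$$X=V+U,\qquad U=\beta(W-\omega).$$
We call $V$ the *corrected sample*. The variables $V$ and $U$ are independent, with standard deviations $\tau=\sigma\sqrt{1-\rho^2}$ and $\nu=|\rho|\sigma$. A drift in the mean of $W$ moves $U$ and leaves $V$ unchanged.

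Thus $V$ measures the long-run quality of an arm, and $X$ measures its current payoff. Both of our algorithms are built on the combination
$$X+\kappa V,\qquad \kappa=\sigma/\tau,\qquad \mathrm{Var}(X+\kappa V)=\nu^2+(1+\kappa)^2\tau^2=2\sigma(\sigma+\tau).\tag{1}$$
Up to scaling, this is the usual linear CV estimator with $\beta$ shrunk to $\beta/(1+\sqrt{1-\rho^2})$.

## 3 Problem Setting

There are $K\ge2$ arms and a known horizon $T$. The pairs $(X_{t,i},W_{t,i})$ are independent and normal, and the covariance matrix of each arm does not depend on $t$. We attach the subscript $i$ to the notation of Section 2 and write $\sigma_{w,i}^2=\mathrm{Var}(W_{t,i})$. The learner knows
$$\omega_i=\frac1T\sum_{t=1}^T\mathbb E[W_{t,i}],$$
but not the individual terms. The model is
$$V_{t,i}\sim\mathcal N(\mu_i,\tau_i^2),\qquad U_{t,i}\sim\mathcal N(d_{t,i},\nu_i^2),\qquad \sum_{t=1}^Td_{t,i}=0.$$
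The *drift* $d$ is unknown and fixed in advance. The case $d=0$ is the normal model of Verma and Hanawal (2021).

> **MAB with drifting CVs.** In round $t$:
> 1. The **environment** draws $(X_{t,i},W_{t,i})$ for every arm. The mean reward is $x_{t,i}=\mu_i+d_{t,i}$.
> 2. The **learner** chooses an arm $I_t$, possibly at random, using its past observations.
> 3. **Feedback:** the learner earns $X_{t,I_t}$ and also sees $W_{t,I_t}$.

Let $i^\star$ maximize $\mu_i$, and put $\mu^\star=\mu_{i^\star}$ and $\Delta_i=\mu^\star-\mu_i$. Let $N_i(t)$ count the pulls of arm $i$ up to round $t$. Always playing $i^\star$ earns $T\mu^\star$ in expectation, so the regret keeps its usual definition:
$$\mathfrak R_T=T\mu^\star-\mathbb E\sum_{t=1}^TX_{t,I_t}=\mathbb E[\widehat R_T],\qquad \widehat R_T=\sum_{t=1}^T(x_{t,i^\star}-x_{t,I_t}).$$
Individual terms of $\widehat R_T$ can be negative.

## 4 Normally Distributed Arms with Drifting Control Variates

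In Sections 4.1 and 4.2, the covariances are known, $0<|\rho_i|<1$, and $\mu$ ranges over the vectors in $(0,1)^K$ with a unique optimal arm. The drift satisfies
$$\sum_{t<T}|d_{t+1,i}-d_{t,i}|\le B\quad\text{for all }i,$$
which implies $|d_{t,i}|\le B$. Let $\mathfrak R_T(\mu,B)$ be the supremum of the regret over these drifts. A policy is *consistent* if $\mathfrak R_T(\mu,B)\le T^{o(1)}$ for every $\mu$. Define
$$C^\star(\mu)=\sum_{i\ne i^\star}\frac{\tau_i^2+\sigma_i\tau_i}{\Delta_i}=\sum_{i\ne i^\star}\frac{\sigma_i^2}{\Delta_i}\Big[(1-\rho_i^2)+\sqrt{1-\rho_i^2}\Big].$$

### 4.1 Lower Bounds

**Theorem 1.**

(a) *If $B>\max_i(\kappa_i-1)\Delta_i$, every consistent policy satisfies*
$$\liminf_{T\to\infty}\frac{\mathfrak R_T(\mu,B)}{\log T}\ge C^\star(\mu).$$

(b) *Let $B>0$. Suppose that a consistent policy uses only the corrected samples, or that it satisfies $\sup_d\mathbb E[(\widehat R_T)_+]\le T^{o(1)}$ for every $\mu$. Then*
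$$\liminf_{T\to\infty}\frac{\mathfrak R_T(\mu,B)}{\log T}\ge\sum_{i\ne i^\star}\frac{2\tau_i^2(\Delta_i+B)}{\Delta_i^2}.$$

The proof is in Appendix A. The constant in (a) comes from the following trade-off. If the drift lowers arm $i$ by $\delta$ during exploration, each pull costs $\Delta_i+\delta$ and gives information $\Delta_i^2/(2\tau_i^2)+\delta^2/(2\nu_i^2)$. The cost per unit of information is largest at $\delta=(\kappa_i-1)\Delta_i$.

Under the condition in (a), the bound in (b) exceeds $C^\star(\mu)$. So an optimal policy must use the uncorrected rewards. It must also sometimes earn more than the best arm.

### 4.2 Algorithm: Test-CV

Let $L=\lceil\log T\rceil$ and $\bar N=\lceil L\log L\rceil$, and assume that $T$ is large. Put $t_1=L^3$ and $t_{k+1}=t_k+\lfloor t_k/L\rfloor$. The *blocks* are the intervals $J_k=(t_k,t_{k+1}]$, $k=1,\dots,M$, that fit in the horizon. Their lengths satisfy $n_k\ge L^2$, and $M=O(L^2)$.

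> **Test-CV.** Use harvest mode with probability $L^{-8}$, and test mode otherwise.
>
> **Test mode**
> 1. Play each arm $\lceil\sqrt L\rceil$ times, and let $\hat\mu_i$ be the mean of its corrected samples. The *leader* $\ell$ maximizes $\hat\mu_i$. For $i\ne\ell$, set
> $$\hat\Delta_i=\min\{1,\hat\mu_\ell-\hat\mu_i\},\qquad b_i=\frac{\hat\Delta_i}{\tau_i^2+\sigma_i\tau_i},\qquad S_i=0.$$
> 2. At the start of block $k$, assign distinct uniformly random rounds of $J_k$, called *slots*, to the arms $i\ne\ell$. Arm $i$ is *tested*, meaning played in its slot, if $S_i<\log t_k$ and it has had fewer than $\bar N$ tests. Play $\ell$ in all other rounds.
> 3. At the end of the block, let $\bar X_k,\bar V_k$ be the leader's averages over the non-slot rounds. If arm $i$ was tested and gave $(X,V)$, add to $S_i$ the score
> $$Y_{k,i}=b_i\big[(\bar X_k-X)+\kappa_i(\bar V_k-V-\hat\Delta_i)\big].$$
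> 4. If an arm has completed $\bar N$ tests and the sum of its differences $\bar V_k-V$ is negative, raise an *alarm*. Then play each arm $L^2$ times and commit to the arm whose new corrected samples have the largest mean.
>
> **Harvest mode**
> 1. Play each arm $L^2$ times, and choose the leader $\ell$ from the corrected samples. Draw $j\ne\ell$ uniformly.
> 2. In each block, run a fresh copy of EXP3 on $\{\ell,j\}$ with initial weights $(1-1/T,\,1/T)$, learning rate $L^5/n_k$, and losses $(L-X)/(2L)$ clipped to $[0,1]$. Play $\ell$ outside the blocks.

The score serves two purposes. If the leader is optimal, the mean score is nearly $b_i$ times the cost of the test, whatever the drift. Collecting a total score of $\log T$ therefore costs about $\log T/b_i$.

If the leader is wrong, the score of $i^\star$ behaves like a log-likelihood ratio under the null hypothesis, so testing continues until the alarm. This argument fails in blocks where the drift makes $i^\star$ worse than the leader. Harvest mode earns enough in such blocks to pay for the failure. Its unequal initial weights follow an idea discussed by Lattimore (2015).

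Our main result is proved in Appendix B.

**Theorem 2.** *For every $\mu$ and every $B<\infty$, Test-CV, which does not know $B$, satisfies*
$$\limsup_{T\to\infty}\frac{\mathfrak R_T(\mu,B)}{\log T}\le C^\star(\mu).$$

**Remark 1.** Without drift, the optimal constant per arm is $2\tau_i^2/\Delta_i$ with the CV and $2\sigma_i^2/\Delta_i$ without it (Lai and Robbins, 1985). Our constant lies strictly between them. For $\rho^2=0.99$, the reduction factor is $0.055$ with drift and $0.01$ without.

**Remark 2.** Theorems 1 and 2 also cover several CVs per arm. Take $U=\beta^\top(W-\omega)$, and let $\rho$ be the multiple correlation coefficient.

### 4.3 Algorithm: Freeze-CV

We now drop both the variation budget and the knowledge of the covariances. For $0<\tau\le\sigma$, let $\mathcal P(\sigma,\tau)$ be the class of instances with
$$\sigma_i\le\sigma,\qquad\tau_i\le\tau,\qquad|\mu_i|\le\sigma,\qquad|\mathbb E[W_{t,i}]-\omega_i|\le\sigma_{w,i}.$$
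The learner knows $\sigma$ and $\tau$.

A learner that commits to an arm does not know how much of that arm's total reward has already passed. The next lemma shows that it need not estimate this amount if the time of commitment has the right distribution.

**Lemma 1.** *Suppose that $\sum_{t\le T}x_{t,i}\ge T\mu_i-\xi$ for all $i$. Fix $\kappa>0$ and put $n=T/\kappa$. For any base policy, define*
$$\mathrm{Reg}_t=\max_i\mathbb E\sum_{s\le t}\big[(x_{s,i}+\kappa\mu_i)-(x_{s,I_s}+\kappa\mu_{I_s})\big].$$
*Draw $F\in\{0,\dots,T\}$ independently, with $\mathbb P\{F\ge t\}=n/(n+t)$. Follow the base policy for $F$ rounds, and play its next choice $I_{F+1}$ in all remaining rounds. The expected reward is at least $T\mu^\star-\mathbb E[\mathrm{Reg}_F]-\xi$.*

Our base policy is Tsallis-INF with a term known before each round (Rakhlin and Sridharan, 2013). That term is an optimistic estimate of $\mu_i$ in the style of MOSS (Audibert and Bubeck, 2009). Unbounded rewards are clipped and compensated by a bonus, a device familiar from heavy-tailed bandits. We rescale so that $\sigma=1$, and set $\kappa=1/\tau$.

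> **Freeze-CV.** Play each arm 64 times. On the remaining horizon, with rounds renumbered from 1, apply Lemma 1 to the following base policy, starting from $H_0=0\in\mathbb R^K$.
> 1. For each arm $i$, let $r$ be the largest power of two not exceeding its total number of pulls. Let $\hat\mu_{i,r}$ be the least squares intercept of $X$ on $W-\omega_i$ from its first $r$ pulls. Set
> $$u_{t,i}=\hat\mu_{i,r}+\tau(t/K)^{1/4}r^{-3/4}.$$
> 2. Draw $I_t$ from the distribution $p_t$ that maximizes $\langle p,H_{t-1}+\kappa u_t\rangle+2\sqrt{20t}\sum_i\sqrt{p_i}$.
> 3. With $\lambda_{t,i}=\sqrt{20t/p_{t,i}}$, set
> $$y_{t,i}=\min\Big\{\frac{X_{t,i}\mathbf 1\{I_t=i\}}{p_{t,i}},\frac{\lambda_{t,i}}4\Big\}+\frac{\lambda_{t,i}}{4t},\qquad H_t=H_{t-1}+\kappa u_t+y_t.$$

**Theorem 3.** *Let $T\ge K\sigma/\tau$. Freeze-CV has regret at most $C\sqrt{\sigma\tau KT}$ on $\mathcal P(\sigma,\tau)$, where $C$ is universal. Every policy has regret at least $\sqrt{\sigma\tau KT}/23$ on some instance of this class, even if it knows the covariances.*

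Lemma 1 and Theorem 3 are proved in Appendix C.

**Remark 3.** With $\tau=\sigma\sqrt{1-\rho^2}$, the rate is $\sigma(1-\rho^2)^{1/4}\sqrt{KT}$. It is the geometric mean of the rate $\sigma\sqrt{KT}$ without a CV and the rate $\tau\sqrt{KT}$ with an identically distributed CV. The lower bound uses only one small change in one arm.

## 5 General Distribution

Suppose now that the $V_{t,i}$ are identically distributed over $t$ and $\tau_i$-sub-Gaussian with mean $\mu_i$. Suppose that the $U_{t,i}$ lie in a fixed interval of length $2\nu_i$ and that their means sum to zero over $t$. All these variables are independent. In particular, the CV may be any bounded deterministic sequence with the given average. Put $\sigma_i^2=\tau_i^2+\nu_i^2$.

**Theorem 4.** *Let $\beta_i,\tau_i,\nu_i$ be known.*

(a) *The bound of Theorem 2 holds uniformly over all such CVs, with no variation budget. As $\max_i\Delta_i/\tau_i\to0$, its constant is optimal up to a factor $1+O(\max_i\Delta_i^2/\tau_i^2)$.*

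(b) *If $\sigma_i,|\mu_i|,|U_{t,i}|\le\sigma$ and $\tau_i\le\tau$, the upper bound of Theorem 3 holds with $\hat\mu_{i,r}$ replaced by the mean of the corrected samples.*

In Theorem 3, the noise in the CV lets the learner estimate $\beta_i$. If neither this noise nor $\beta_i$ is available, the CV may not help at all.

**Proposition 1.** *Let $K=2$, $\tau_1=\tau_2=0$, $W_{t,i}\in\{-1,1\}$ and $\omega_i=0$, with unknown $\beta_i\in[-1,1]$. For even $T\ge4$, every policy has regret at least $c\sqrt T$ on some instance, where $c>0$ is universal.*

Both proofs are in Appendix D.

## 6 Conclusion

We determined the optimal logarithmic constant and the minimax rate for bandits whose CVs have a known mean only on average over time. For strong correlation, the reduction factor in both cases is of the order of the square root of its value without drift.

The two guarantees are attained by different algorithms. Test-CV assumes known covariances, and its lower-order terms are large, so we do not propose it for short horizons. The exact constant remains open for unknown covariances and for variation budgets below the threshold in Theorem 1(a).

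---

# Appendix

## A Proof of the Lower Bounds

We use the Bretagnolle–Huber inequality and the chain rule for relative entropy (Lattimore and Szepesvári, 2020, Chapters 14–15).

**Fact 1.** *Let $P$ and $Q$ be instances with the same covariances and parameters $(\mu,d)$ and $(\mu',d')$. The relative entropy between the laws of the first $m$ rounds is*
$$D_m=\mathbb E_P\sum_{t\le m}\Big[\frac{(\mu_{I_t}-\mu'_{I_t})^2}{2\tau_{I_t}^2}+\frac{(d_{t,I_t}-d'_{t,I_t})^2}{2\nu_{I_t}^2}\Big].$$
*Every event $E$ determined by these rounds satisfies $P(E)+Q(E^c)\ge\frac12e^{-D_m}$.*

**Proof of Theorem 1.** Let $n=\lfloor T/\log T\rfloor$. For $m\le n$ and $0<\delta<B$, define the *$(m,\delta)$-step* as the drift equal to $-\delta$ up to round $m$ and to $m\delta/(T-m)$ afterwards. It sums to zero, and its variation is at most $B$ for large $T$.

Fix $\delta_i\in(0,B)$. In instance $P$, arm $i^\star$ has no drift and each other arm $i$ has the $(n,\delta_i)$-step. For large $T$, all mean rewards are at most $\mu^\star$. Hence
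$$\mathfrak R_T(\mu,B)\ge\sum_{i\ne i^\star}(\Delta_i+\delta_i)\,\mathbb E_P[N_i(n)].\tag{2}$$
We may assume that the lower limit is finite and work along a subsequence attaining it. Then $\mathbb E_P[N_i(n)]=O(\log T)$. Fix $i\ne i^\star$ and $0<\varepsilon<1-\mu^\star$.

*Part (a).* Obtain $Q$ from $P$ by giving arm $i$ mean $\mu^\star+\varepsilon$ and no drift. Let $E=\{N_i(n)>n/2\}$. Markov's inequality gives $P(E)=O(\log T/n)$. Under $Q$, arm $i$ is best by at least $\varepsilon$ in every round, so consistency gives $Q(E^c)\le T^{o(1)}/n$. By Fact 1,
$$\mathbb E_P[N_i(n)]\Big[\frac{(\Delta_i+\varepsilon)^2}{2\tau_i^2}+\frac{\delta_i^2}{2\nu_i^2}\Big]\ge(1-o(1))\log T.\tag{3}$$
Take $\delta_i=(\kappa_i-1)\Delta_i$. Since $\nu_i^2=\sigma_i^2-\tau_i^2$, the bracket tends to $\Delta_i^2\sigma_i/[\tau_i^2(\sigma_i+\tau_i)]$ as $\varepsilon\to0$. Also $\Delta_i+\delta_i=\Delta_i\sigma_i/\tau_i$. Substituting in (2) proves (a).

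*Part (b).* If the policy uses only corrected samples, apply Fact 1 to those samples alone. Then (3) holds without the term $\delta_i^2/(2\nu_i^2)$. Letting $\varepsilon\to0$ and $\delta_i\to B$ proves the claim.

Under the second hypothesis, choose an integer $A$ with $\varepsilon(A-1)/2\ge B+1$. There are $\Omega(\log T)$ disjoint intervals $(m,Am]$ with $T^{1-\varepsilon}\le m\le n/A$. In one of them, arm $i$ has $O(1)$ expected pulls under $P$. For this $m$, obtain $Q$ by giving arm $i$ mean $\mu^\star+\varepsilon$ and the $(m,\delta_i)$-step.

Let $E$ be the event that arm $i$ is played in more than half of $(m,Am]$. Then $P(E)=O(1/m)$. Under $Q$, on $E^c$,
$$\widehat R_T\ge-\delta_im+\varepsilon(A-1)m/2\ge m,$$
so $Q(E^c)\le T^{o(1)}/m$. The two drifts agree up to round $m$. Therefore Fact 1, applied to the first $Am$ rounds, gives
$$\mathbb E_P[N_i(n)]\frac{(\Delta_i+\varepsilon)^2}{2\tau_i^2}+O(1)\ge(1-\varepsilon-o(1))\log T.$$
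Substitute in (2), and let $\varepsilon\to0$ and $\delta_i\to B$. ∎

## B Regret Analysis of Test-CV

In this appendix, constants may depend on $K$, $B$, $\mu$ and the covariances, but not on $T$ or the drift. We use repeatedly that $e^{-c\bar N}$ and $e^{-cL^2}$ decay faster than every power of $T$.

Call block $k$ a *slump* if, for some arm $j$, the average of $x_{t,j}-x_{t,i^\star}$ over $J_k$ exceeds $L^{-2}$. Let $k_0$ be the last slump, with $k_0=0$ if there is none. Put $\Lambda=t_{k_0+1}$. This number is deterministic.

**Lemma 2.** *The regret of test mode is at most $(1+o(1))C^\star(\mu)\log T+Ce^{-cL^{1/4}}L^6\Lambda$.*

*Proof.* Condition on the initial samples, which fixes $\ell$, $\hat\Delta_i$ and $b_i$. Consider the run in which alarms are ignored. It agrees with the actual run until the first alarm. Let $\chi_{k,i}$ indicate that arm $i$ is tested in block $k$ of this run.

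Define $Y_{k,i}$ for every block, using the pair that arm $i$ generates in its slot whether or not it is played. Then $Y_{k,i}$ is independent of earlier blocks, and $\chi_{k,i}$ is determined by them.

*Step 1: the score.* Let $g_{k,i}$ be the average of $x_{t,\ell}-x_{t,i}$ over $J_k$. Let $a_{k,i}$ be the difference between the largest and smallest values of $d_{t,i}$ on $J_k$, so that $\sum_ka_{k,i}^2\le B^2$. We claim that
$$\mathbb E[Y_{k,i}]=b_i\big[g_{k,i}+\kappa_i(\mu_\ell-\mu_i-\hat\Delta_i)+O(L^{-2})\big],\tag{4}$$
$$\log\mathbb E[e^{Y_{k,i}}]\le b_i\big[g_{k,i}+\kappa_i(\mu_\ell-\mu_i)\big]+C(L^{-2}+a_{k,i}^2).\tag{5}$$

Given the slots, $\bar X_k+\kappa_i\bar V_k$ is normal with variance $O(L^{-2})$. Its mean is within $O(L^{-2})$ of the block average of $x_{t,\ell}+\kappa_i\mu_\ell$, and it is independent of the tested pair. The slot of arm $i$ is uniform on $J_k$, so (4) follows.

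For (5), use the normal moment generating function given the slots. By (1), the noise of the tested pair contributes
$$b_i^2\sigma_i(\sigma_i+\tau_i)=b_i\kappa_i\hat\Delta_i,$$
which cancels the last term of the score. Averaging over the slot contributes at most $b_i^2a_{k,i}^2/8$, by Hoeffding's lemma.

*Step 2: the alarm.* Suppose that $h=\mu_\ell-\mu_i\ne0$, and put $v=\tau_\ell^2+\tau_i^2$. The differences $D_k=\bar V_k-V$ of arm $i$ are independent and sub-Gaussian, with mean $h$ and variance proxy $v$. Hence
$$\exp\Big(\sum_{j\le k}\chi_{j,i}\Big[\frac{h^2}{2v}-\frac{hD_j}{v}\Big]\Big)$$
is a supermartingale. It follows that
$$\mathbb P\Big\{\text{arm $i$ completes $\bar N$ tests and }h\sum_k\chi_{k,i}D_k\le0\Big\}\le e^{-c\bar N}.\tag{6}$$

*Step 3: a correct leader.* Let $\ell=i^\star$. By (6), alarms change the regret by $o(1)$. The regret is therefore
$$O(\sqrt L)+\sum_{i\ne i^\star}\mathbb E\sum_k\chi_{k,i}g_{k,i},$$
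which is always $O(\bar N)$.

Let $\mathcal G$ be the event that $|\hat\mu_i-\mu_i|\le L^{-1/8}$ for all $i$. On $\mathcal G$, for large $T$, the leader is correct and $|\hat\Delta_i-\Delta_i|\le2L^{-1/8}$.

Tests occur only while $S_i<\log T$, so the final score is at most $\log T+\max_k|Y_{k,i}|$. The scores have bounded means and are uniformly sub-Gaussian, so the maximum has expectation $O(\sqrt{\log L})$. By (4), on $\mathcal G$,
$$\mathbb E\sum_k\chi_{k,i}g_{k,i}\le\frac{\log T+O(\sqrt{\log L})}{b_i}+O(\bar NL^{-1/8})=(1+o(1))\frac{\tau_i^2+\sigma_i\tau_i}{\Delta_i}\log T.$$

*Step 4: a wrong leader.* Let $\ell\ne i^\star$, and let $S(k)$ be the score of $i^\star$ at the start of block $k$. Considering its last test up to block $k_0$ gives
$$e^{S(k_0+1)}\le1+\sum_{k\le k_0}t_ke^{Y_{k,i^\star}}.$$
By (5), the right side has expectation at most $CL^2\Lambda$.

For $k>k_0$ we have $g_{k,i^\star}\le L^{-2}$. Since also $\mu_\ell<\mu^\star$, the right side of (5) is at most $C(L^{-2}+a_{k,i^\star}^2)$. These nonnegative bounds sum to $O(1)$. Thus $\mathbb E[e^{S(k)}]\le CL^2\Lambda$ for $k>k_0$, and
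$$\mathbb P\{S(k)\ge\log t_k\}\le CL^2\Lambda/t_k.\tag{7}$$
For $k\le k_0$, inequality (7) is trivial.

If $S(j)<\log t_j$ for all $k-\bar N\le j<k$, then $i^\star$ has completed $\bar N$ tests by round $t_k$. For these $j$ we have $t_k/t_j\le e^{\bar N/L}\le3L$. By (6), (7) and a union bound,
$$\mathbb P\{\text{no alarm by round }t_k\}\le e^{-c\bar N}+CL^5\Lambda/t_k.$$
This also holds for $k\le\bar N$, since then $t_k\le3L\Lambda$. The expected number of rounds before an alarm is therefore at most
$$t_1+\sum_{k=1}^{M+1}\frac{t_k}{L}\Big(e^{-c\bar N}+\frac{CL^5\Lambda}{t_k}\Big)\le CL^6\Lambda.$$
After an alarm, the regret is $O(L^2+Te^{-cL^2})$. So the conditional regret is at most $CL^6\Lambda$.

Finally, $\mathbb P(\mathcal G^c)\le Ce^{-cL^{1/4}}$. Averaging Steps 3 and 4 over the initial samples proves the lemma. ∎

For harvest mode we use the standard bound for EXP3. It follows from the exponential weights argument with $e^{-y}\le1-y+y^2/2$ for $y\ge0$ (Lattimore and Szepesvári, 2020, Chapter 11), started from unequal weights.

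**Fact 2.** *Run EXP3 with importance-weighted losses for $n$ rounds on two arms, with losses in $[0,1]$, initial distribution $q$ and learning rate $\eta>0$. Its expected regret against arm $j$ is at most $\eta^{-1}\log(1/q_j)+\eta n$.*

**Lemma 3.** *The regret of harvest mode is at most $CL^8-c\Lambda/L^3$.*

*Proof.* A wrong leader has probability $O(e^{-cL^2})$, and clipping changes each mean reward by $O(e^{-cL^2})$. Both effects total $o(1)$.

Let $\ell=i^\star$, and multiply the bound of Fact 2 by $2L$ to return to reward units. In block $k$, the regret is at most $CL^6$ against $i^\star$, and at most $2n_k/L^3+CL^6$ against $j$. The first bound and the initial pulls give $CL^8$ in total. If there is no slump, then $\Lambda=L^3$ and the lemma follows.

Otherwise, with probability at least $1/K$, arm $j$ is one that makes $k_0$ a slump. The regret against $i^\star$ in that block is then at most
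$$-n_{k_0}/L^2+2n_{k_0}/L^3+CL^6.$$
Since $n_{k_0}\ge\Lambda/(4L)$, the lemma follows. ∎

**Proof of Theorem 2.** By Lemmas 2 and 3,
$$\mathfrak R_T\le(1+o(1))C^\star(\mu)\log T+C+\Lambda\big(CL^6e^{-cL^{1/4}}-cL^{-11}\big).$$
For large $T$ the last term is negative, whatever the drift. ∎

## C Regret Analysis of Freeze-CV

**Proof of Lemma 1.** Put
$$G_{t,i}=\sum_{s\le t}x_{s,i},\qquad\Gamma_t=\max_i(G_{t,i}+\kappa t\mu_i).$$
Let $m_s=\mathbb E[\mu_{I_s}]$ under the base policy, and set $m_{T+1}=\mu^\star$. By the definition of $\mathrm{Reg}_t$, the base policy earns $\Gamma_t-\mathrm{Reg}_t-\kappa\sum_{s\le t}m_s$ in expectation in its first $t$ rounds.

The remaining reward of any arm $j$ satisfies
$$G_{T,j}-G_{t,j}\ge T\mu_j-\xi-(\Gamma_t-\kappa t\mu_j)=\kappa(n+t)\mu_j-\Gamma_t-\xi.$$
Apply this with $j=I_{t+1}$ if $t<T$, and with $j=i^\star$ if $t=T$. Given $F=t$, the expected total reward is then at least
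$$\kappa\Big[(n+t)m_{t+1}-\sum_{s\le t}m_s\Big]-\mathrm{Reg}_t-\xi.$$
Now average over $F$. For $1\le s\le T$,
$$(n+s-1)\,\mathbb P\{F=s-1\}=\frac n{n+s}=\mathbb P\{F\ge s\},$$
so the coefficient of $m_s$ vanishes. The coefficient of $m_{T+1}=\mu^\star$ is $\kappa(n+T)\mathbb P\{F=T\}=T$. ∎

In the rest of this appendix, $\sigma=1$ and constants are universal. On $\mathcal P(1,\tau)$ we have $|d_{t,i}|\le\nu_i\le1$, and hence $\mathbb E[X_{t,i}^2]\le5$. The next two lemmas concern the base policy.

**Lemma 4.** *For all $t$ and $i$,*
$$\mathbb E[(\mu_i-u_{t,i})_+]\le C\tau\sqrt{K/t},\qquad\mathbb E\sum_{s\le t}(u_{s,I_s}-\mu_{I_s})\le C\tau\sqrt{Kt}.$$

*Proof.* Append drift-free samples after the horizon, so that $e_{i,r}=\hat\mu_{i,r}-\mu_i$ is defined for every power of two $r\ge64$. We first show that
$$\mathbb E[e_{i,r}^4]\le C\tau^4/r^2.\tag{8}$$
At the $k$-th pull of arm $i$, let $w_k=(W-\omega_i)/\sigma_{w,i}$ and $\epsilon_k=V-\mu_i$. Given the past, these are independent normal variables. The variable $w_k$ has variance one and mean in $[-1,1]$, and $\epsilon_k\sim\mathcal N(0,\tau_i^2)$. With sums and averages over $k\le r$,
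$$e_{i,r}=\bar\epsilon-\bar w\,\frac{\sum_kw_k\epsilon_k-\bar w\sum_k\epsilon_k}{Z},\qquad Z=\sum_k(w_k-\bar w)^2.$$
We have $\|\bar w\|_{24}\le C$. By Burkholder's inequality, both martingale sums have $L^{24}$ norm at most $C\tau\sqrt r$.

Next, $2Z\ge\sum_{k\le r/2}(w_{2k}-w_{2k-1})^2$. A normal variable $w$ of variance one satisfies $\mathbb E[e^{-zw^2}]\le(1+2z)^{-1/2}$ for $z\ge0$, whatever its mean. Successive conditioning gives $\mathbb E[e^{-2zZ}]\le(1+2z)^{-r/4}$. Integrating against $z^7\,dz$ gives $\|1/Z\|_8\le C/r$. Hölder's inequality now proves (8).

Put $\theta=\tau\sqrt{K/t}$ and $c_r=\tau(t/K)^{1/4}r^{-3/4}$. All sums over $r$ below run over powers of two. By (8) and the inequality $(|e|-c)_+\le e^4/c^3$,
$$\mathbb E[(\mu_i-u_{t,i})_+]\le\sum_{r\le t/K}\frac{C\tau^4}{r^2c_r^3}+\sum_{r>t/K}\frac{C\tau}{\sqrt r}\le C\theta.$$

For the second claim, the $k$-th pull of an arm after initialization uses $r\ge k/2$. So the bonuses total at most
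$$C\tau(t/K)^{1/4}\sum_iN_i(t)^{1/4}\le C\tau\sqrt{Kt}.$$
Each estimate $\hat\mu_{i,r}$ is used in at most $r$ pulls of arm $i$. So the expected total of the estimation errors is at most
$$t\theta+\sum_{i,r}r\,\mathbb E[(|e_{i,r}|-\theta)_+]\le t\theta+CK\Big(\sum_{r\le t/K}\tau\sqrt r+\sum_{r>t/K}\frac{\tau^4}{r\theta^3}\Big)\le C\tau\sqrt{Kt}.\qquad∎$$

**Lemma 5.** *For all $t$ and $i$,*
$$\mathbb E\sum_{s\le t}\big[(x_{s,i}+\kappa u_{s,i})-(x_{s,I_s}+\kappa u_{s,I_s})\big]\le30\sqrt{Kt}.$$

*Proof.* Define $\Phi_t(H)=\max_p\{\langle p,H\rangle+2\sqrt{20t}\sum_i\sqrt{p_i}\}$. For every $z>\max_iH_i$, the arithmetic–geometric mean inequality gives
$$\Phi_t(H)\le z+\sum_i\frac{20t}{z-H_i}.$$
At $H'=H_{t-1}+\kappa u_t$, the optimality conditions give a $z$ with $z-H_i'=\lambda_{t,i}$ for all $i$, and equality holds for this $z$.

Use the same $z$ for $H_t=H'+y_t$. Since $y_{t,i}\le\lambda_{t,i}/2$, and $(1-a)^{-1}\le1+a+2a^2$ for $a\le1/2$,
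$$\Phi_t(H_t)\le\Phi_t(H')+\sum_ip_{t,i}\Big(y_{t,i}+\frac{2y_{t,i}^2}{\lambda_{t,i}}\Big).$$
Evaluating the objective at $p_t$ also gives
$$\Phi_t(H')\le\Phi_{t-1}(H_{t-1})+\kappa\langle p_t,u_t\rangle+2\sqrt{20K}\big(\sqrt t-\sqrt{t-1}\big).$$

Let $\mathbb E_t$ denote expectation given the past. The unclipped estimate of arm $i$ has mean $x_{t,i}$ and second moment at most $5/p_{t,i}=\lambda_{t,i}^2/(4t)$. Since $(a-\lambda/4)_+\le a^2/\lambda$,
$$x_{t,i}\le\mathbb E_t[y_{t,i}]\le x_{t,i}+\frac{\lambda_{t,i}}{4t},\qquad\mathbb E_t[y_{t,i}^2]\le\frac{\lambda_{t,i}^2}t.$$
Moreover, $\sum_ip_{t,i}\lambda_{t,i}\le\sqrt{20Kt}$. Summing from $\Phi_0(0)=0$ gives
$$\mathbb E[\Phi_t(H_t)]\le\mathbb E\sum_{s\le t}(x_{s,I_s}+\kappa u_{s,I_s})+\frac94\sum_{s\le t}\sqrt{\frac{20K}s}+2\sqrt{20Kt}.$$
The last two terms total at most $30\sqrt{Kt}$. Finally,
$$\mathbb E[\Phi_t(H_t)]\ge\mathbb E[H_{t,i}]\ge\mathbb E\sum_{s\le t}(x_{s,i}+\kappa u_{s,i}).\qquad∎$$

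**Proof of Theorem 3.** *Upper bound.* Initialization costs $O(K)$, and $K\le\sqrt{\tau KT}$ by assumption. If any rounds remain, the hypothesis of Lemma 1 holds on them with $\xi=64K$. Since $\kappa\tau=1$, Lemmas 4 and 5 give $\mathrm{Reg}_t\le C\sqrt{Kt}$. Lemma 1 now proves the bound, because
$$\mathbb E[\sqrt F]\le\int_0^\infty\frac n{n+z^2}\,dz=\frac\pi2\sqrt n\le\frac\pi2\sqrt{\tau T}.$$

*Lower bound.* Give every arm $\beta_i=1$, $\nu_i^2=1/2$ and $\tau_i^2=\tau^2/2$. Let $n=\lfloor\tau T\rfloor$, so that $n\ge\max\{K,\tau T/2\}$, and put $g=\frac14\sqrt{K/n}$.

In instance $P_0$, all mean rewards are zero. Choose $j$ with $\mathbb E_0[N_j(n)]\le n/K$. Obtain $P_j$ by setting $x_{t,j}=g\mathbf 1\{t\le n\}$. Then $\mu_j=gn/T\le g\tau$ and $|d_{t,j}|\le g\le1/4$, so $P_j\in\mathcal P(1,\tau)$.

By Fact 1, each pull of arm $j$ contributes at most $2g^2$ to the relative entropy. Pinsker's inequality gives
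$$\mathbb E_j[N_j(n)]\le n/K+ng\sqrt{n/K}\le3n/4.$$
The regret under $P_j$ is therefore
$$g\big(n-\mathbb E_j[N_j(n)]\big)\ge\sqrt{Kn}/16\ge\sqrt{\tau KT}/23.\qquad∎$$

## D Proofs for General Distributions

**Proof of Theorem 4.** (a) We have $|d_{t,i}|\le2\nu_i$. Apart from (5), Appendix B uses only bounded means and sub-Gaussian tails.

To prove (5), first bound the leader's contribution uniformly over the slots, as before. At a uniformly random slot, $U$ still lies in an interval of length $2\nu_i$. By Hoeffding's lemma, it is $\nu_i$-sub-Gaussian about its block average. It is independent of $V$, so $X+\kappa_iV$ has the variance proxy given in (1). Thus (5) holds without the term $a_{k,i}^2$, and no variation budget is needed.

For optimality, repeat the proof of Theorem 1(a) with normal $V_{t,i}$ and with $U_{t,i}\in\{-\nu_i,\nu_i\}$ having the same means as there. The term $\delta_i^2/(2\nu_i^2)$ in (3) is replaced by the Bernoulli relative entropy
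$$\mathrm{kl}\Big(\frac{1-\delta_i/\nu_i}2,\frac12\Big)=\frac{\delta_i^2}{2\nu_i^2}\big(1+O(\delta_i^2/\nu_i^2)\big).$$
The claim follows since $\delta_i/\nu_i\le\Delta_i/\tau_i$.

(b) The upper bound in Appendix C uses the distributions only through $|d_{t,i}|\le1$, $\mathbb E[X_{t,i}^2]\le5$ and (8). The first two follow from the assumptions. The third holds for a mean of $r$ independent $\tau$-sub-Gaussian variables. ∎

**Proof of Proposition 1.** Let $g=T^{-1/2}$ and $\zeta\in\{-1,1\}$. Arm 1 has $\mu_1=0$ and $\beta_1=1$. Its CV has mean $\zeta g$ in the first half of the horizon and $-\zeta g$ in the second. Arm 2 has $\mu_2=\beta_2=-\zeta g/2$. Its CV equals $-1$ in the first half and $+1$ in the second.

In the second half, both arms have mean reward $-\zeta g$, so that half contributes no regret. In the first half, arm 2 always returns $(X,W)=(0,-1)$, and each pull of the sub-optimal arm costs $g$. The sub-optimal arm is arm 2 if $\zeta=1$, and arm 1 if $\zeta=-1$.

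The relative entropy between the two laws of the first half is at most $\frac T2g\log\frac{1+g}{1-g}\le2$. Apply the Bretagnolle–Huber inequality to the event $\{N_1(T/2)\le T/4\}$. The two regrets then sum to at least $e^{-2}\sqrt T/8$. ∎
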